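# EXCEPTIONAL SETS OF TILTS FOR SECOND-ORDER SUFFICIENT CONDITIONS VIA CONVOLUTION SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhard and Mordukhovich stated that strict local minimizers of order two are characterized by any one of three second-order conditions on the Moreau envelope. Two of these conditions, based on the graphical derivative and on the regular coderivative of the proximal subdifferential, are not sufficient in general. We determine exactly the sets of linear perturbations (tilts) on which they can fail. For every proper, lower semicontinuous, prox-bounded function on $\mathbb R^n$, the characterization holds at almost every tilt, simultaneously for all envelope parameters below the proximal threshold. The failure sets of such functions are precisely the Lebesgue null analytic (Suslin) subsets of $\mathbb R^n$. Each of them is realized by an unconstrained problem with a Lipschitz gradient, in which both conditions accept points that are not local minimizers. Without smoothing, both conditions can accept a strict local maximizer of a $C^1$ function at almost every tilt.

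**Keywords.** Variational analysis, second-order optimality conditions, Moreau envelopes, generic properties, null sets, analytic sets

**AMS Subject Classification.** 49J52, 49J53, 90C30, 26B05, 28A05

## 1 Introduction

We consider the family of constrained problems
$$\text{minimize}\quad f(x)-\langle v,x\rangle\quad\text{subject to}\quad F(x)\in\Omega, \tag{1.1}$$
where $x\in\mathbb R^n$ and the parameter $v\in\mathbb R^n$ is called the *tilt*. With $\delta$ denoting the indicator function, put $\varphi:=f+\delta_{F^{-1}(\Omega)}$ and $\varphi_v:=\varphi-\langle v,\cdot\rangle$. We assume only that $\varphi$ is *admissible*, meaning proper, lower semicontinuous, and bounded below by a quadratic function. The *Moreau envelope*
$$e_\lambda\varphi_v(x):=\inf_{u}\Big\{\varphi_v(u)+\frac1{2\lambda}|u-x|^2\Big\} \tag{1.2}$$
is then finite for $0<\lambda<\lambda_\varphi$, where the proximal threshold $\lambda_\varphi\in(0,\infty]$ does not depend on $v$.

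Eberhard and Mordukhovich [7] apply three kinds of second-order conditions to this envelope. According to [7, Theorem 6.5(ii)], for small $\lambda$ a proximal stationary point of the envelope is a strict local minimizer of order two for the original problem if and only if at least one of the three sufficient conditions holds. The argument rests on an equivalence theorem for paraconcave functions, [7, Theorem 6.3], drawn from [8].

For the second and third kinds the "if" part is false; see Example 2.3. The closest earlier result of this type is due to Chieu, Hien, Nghia and Tuan [4, Example 3.5]. They disproved a related assertion of [8] with a convex function on $\mathbb R$ that satisfies the condition of the second kind at a minimizer without quadratic growth. That condition is sufficient under prox-regularity, subdifferential continuity and twice epi-differentiability; see [8] and [4, Corollary 3.9].

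Our goal is to find out how much of the convolution characterization survives with no regularity assumptions. Call a tilt *exceptional* for one of the two conditions if that condition, applied to some envelope (1.2), accepts a point that is not a strict local minimizer of order two. We prove the following in every dimension.

**(a)** For every admissible $\varphi$, almost no tilt is exceptional (Theorem 3.4).

**(b)** For either condition, a set is the set of exceptional tilts of some admissible function *if and only if it is Lebesgue null and analytic*. Each such set is realized, for both conditions at once, by a finite function with a Lipschitz gradient (Theorem 5.1).

**(c)** Smoothing is essential in (a). Applied directly to $\varphi_v$, both conditions can accept a strict local maximizer for almost every $v$, as soon as Lipschitz continuity of the gradient is relaxed to a concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$ (Theorem 6.1).

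Assertion (b) is the main result. It shows that no bound on Hausdorff dimension below $n$, no Baire category statement, and not even Borel measurability can be added to (a). This contrasts with semialgebraic optimization, where generic second-order properties hold outside a set of smaller dimension [6]. Assertion (a) uses classical tools, in the tradition of [17] and [15].

The difficulty in (b) is that a null set may contain curves and hypersurfaces in all directions. The same difficulty arises in the converse problem for Rademacher's theorem [1, 5, 14]. Here we prescribe the *values* of a gradient at bad points rather than the points themselves, and we neither use nor prove that converse. Instead we combine Brenier's theorem [3] with a covering argument. The subsequent iteration on nested balls follows the pattern of the counterexamples to Sard-type statements in [18, 10]. A classical precedent for describing derivative values by analytic sets is [13].

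## 2 Preliminaries on Second-Order Conditions

We write $B_r(x)$ and $\overline B_r(x)$ for open and closed Euclidean balls. "Null" and "almost every" refer to Lebesgue measure unless another measure is named. A set is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Projections of Borel sets are analytic; see [11].

Let $\theta$ be finite at $x$. The *proximal subdifferential* $\partial_p\theta(x)$ consists of the vectors $p$ for which there is $r\ge0$ with
$$\theta(y)\ge\theta(x)+\langle p,y-x\rangle-r|y-x|^2\quad\text{for all } y \text{ near } x.$$
If $0\in\partial_p\theta(x)$, let $T_\theta(x)$ be the contingent cone to $\operatorname{gph}\partial_p\theta$ at $(x,0)$. It consists of all limits of $(y_k-x,q_k)/t_k$ with $t_k\downarrow0$ and $q_k\in\partial_p\theta(y_k)$. Denote its polar by $T_\theta(x)^\circ$, and set
$$\theta''_-(x;w):=\liminf_{t\downarrow0,\;u\to w}\frac{2}{t^2}\big(\theta(x+tu)-\theta(x)\big).$$

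**Definition 2.1 (three kinds of second-order conditions [7, 8]).** *Let $0\in\partial_p\theta(x)$ and $T:=T_\theta(x)$. Each of the following sufficient conditions requires the existence of $\beta>0$ with the stated property.*

**(S1)** *$\theta''_-(x;w)\ge\beta$ for all unit vectors $w$.*

**(S2)** *For every unit $w$ such that $(w,z)\in T$ for some $z$, one such $z$ satisfies $\langle z,w\rangle\ge\beta$.*

**(S3)** *$\langle z,w\rangle\ge\beta$ whenever $|w|=1$ and $(z,-w)\in T^\circ$.*

*The necessary conditions* **(N1)–(N3)** *are obtained by taking $\beta=0$.*

A point $x\in\operatorname{dom}\theta$ is a *strict local minimizer of order two* if $\theta(y)\ge\theta(x)+c|y-x|^2$ near $x$ for some $c>0$. When $0\in\partial_p\theta(x)$, this is equivalent to (S1); see [2] and [16, Theorem 13.24].

**Definition 2.2 (exceptional tilts).** *For admissible $\varphi$ and $i\in\{2,3\}$, let $E_i(\varphi)$ be the set of $v$ for which there are $\lambda\in(0,\lambda_\varphi)$ and $x$ such that $0\in\partial_pe_\lambda\varphi_v(x)$ and* (S$i$) *holds for $e_\lambda\varphi_v$ at $x$, but $x$ is not a strict local minimizer of order two for $\varphi_v$.*

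We write $g\in C^{1,1}$ if $g\colon\mathbb R^n\to\mathbb R$ has a globally Lipschitz gradient, and we denote the Lipschitz constant of $\nabla g$ by $\kappa(g)$. If $\lambda\kappa(g)<1$, the minimization defining $e_\lambda g$ is strongly convex. Then $e_\lambda g\in C^{1,1}$ and $\nabla e_\lambda g(u+\lambda\nabla g(u))=\nabla g(u)$ for all $u$. Consequently
$$T_{e_\lambda g}(x)=\{(w+\lambda z,z)\mid (w,z)\in T_g(x)\}\quad\text{if }\nabla g(x)=0. \tag{2.1}$$

**Example 2.3 (failure of sufficiency at a single point).** Define $g$ on $\mathbb R$ by $g(0)=g'(0)=0$ and
$$g'(y)=y+2|y|\,(1+\sin\log|y|),\qquad y\ne0.$$
Then $\kappa(g)\le6$. The cone $T_g(0)$ contains the diagonal and lies on or above it. By (2.1), conditions (S2) and (S3) hold for $e_\lambda g$ at $0$ with $\beta=1/(1+\lambda)$ whenever $\lambda<1/6$. Condition (S3) is not vacuous here, since $(\beta,-1)$ belongs to the polar cone. On the other hand,
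$$g(-t)=-\frac{t^2}{2}-\frac{2t^2}{5}\,(2\sin\log t-\cos\log t),\qquad t>0.$$
This is negative when $\sin\log t=1$, so $0$ is not a local minimizer.

## 3 Second-Order Conditions for Almost All Tilts

A function $\theta\colon\mathbb R^n\to\mathbb R$ is *paraconcave* if $\theta-c|\cdot|^2$ is concave for some $c>0$. Finite Moreau envelopes and $C^{1,1}$ functions are paraconcave. Such a function has Fréchet upper subgradients $q$ at every point $y$, and they satisfy
$$\theta(y+d)\le\theta(y)+\langle q,d\rangle+c|d|^2\quad\text{for all }d. \tag{3.1}$$
Hence, wherever $\partial_p\theta$ is nonempty, $\theta$ is differentiable and its gradient is both the only proximal subgradient and the only upper subgradient.

We say that $\theta$ has a *quadratic expansion* at $x$ with symmetric matrix $A$ if
$$\theta(x+d)=\theta(x)+\langle\nabla\theta(x),d\rangle+\tfrac12\langle Ad,d\rangle+o(|d|^2).$$
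By Alexandrov's theorem [16, Theorem 13.51], a paraconcave function has such an expansion almost everywhere. In particular, $\operatorname{dom}\partial_p\theta$ has full measure.

The next two lemmas collect essentially known facts; cf. [7, 16] and [12, Theorem 3.2]. We include proofs to avoid any reliance on [7, Theorem 6.3].

**Lemma 3.1 (subgradients of paraconcave functions).** *Let $\theta$ be paraconcave and $p\in\partial_p\theta(x)$.*

(i) *There is $K$ such that $|q-p|\le K|y-x|$ for all $y$ near $x$ and all upper subgradients $q$ at $y$.*

(ii) *If $p=0$, then for every $w$ there is $z$ with $(w,z)\in T_\theta(x)$, and every such $z$ satisfies $|z|\le K|w|$.*

(iii) *If $p=0$ and $\theta$ has a quadratic expansion at $x$ with matrix $A$, then each of* (N1)–(N3) *means $A\succeq0$, and each of* (S1)–(S3) *means $A\succ0$.*

**Proof.** Normalize so that $x=p=0$ and $\theta(0)=0$. Then $\theta(y)=O(|y|^2)$. Taking $d$ opposite to $q$ with $|d|=|y|$ in (3.1) gives (i). Assertion (ii) follows from (i) and the density of $\operatorname{dom}\partial_p\theta$.

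For (iii), apply the same argument to the paraconcave function $\theta-\frac12\langle A\cdot,\cdot\rangle$, which is $o(|y|^2)$, now with $|d|=\varepsilon|y|$. This gives
$$|q-Ay|\le \varepsilon^{-1}o(|y|)+c'\varepsilon|y|$$
for every $\varepsilon\in(0,1)$, with $c'$ independent of $\varepsilon$. Thus $q=Ay+o(|y|)$, and $T_\theta(0)=\operatorname{gph}A$ by (ii). It follows that $(z,-w)\in T_\theta(0)^\circ$ exactly when $z=Aw$. Finally, $\theta''_-(0;w)=\langle Aw,w\rangle$. △

**Lemma 3.2 (stationary points of envelopes).** *Let $\psi$ be admissible, $0<\lambda<\lambda_\psi$, and $0\in\partial_pe_\lambda\psi(x)$.*

(i) *We have $e_\lambda\psi(x)=\psi(x)$, $0\in\partial_p\psi(x)$, and $0\in\partial_pe_\mu\psi(x)$ for $0<\mu<\lambda$.*

(ii) *The point $x$ is a local minimizer (resp. a strict local minimizer of order two) for $\psi$ if and only if it is one for $e_\lambda\psi$.*

(iii) *If $\psi$ has a quadratic expansion at $x$ with matrix $A$, then $I+\lambda A\succ0$, and $e_\lambda\psi$ has one with matrix $A(I+\lambda A)^{-1}$.*

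**Proof.** The infimum defining $e_\lambda\psi(y)$ is attained at some $u(y)$ by [16, Theorem 1.25], and $(y-u(y))/\lambda$ is an upper subgradient at $y$. Lemma 3.1(i) gives
$$u(x)=x,\qquad |u(y)-x|=O(|y-x|). \tag{3.2}$$
The inequalities $e_\lambda\psi\le e_\mu\psi\le\psi$ are therefore equalities at $x$. This proves (i) and the "if" part of (ii). Conversely, suppose $\psi(u)\ge\psi(x)+c|u-x|^2$ near $x$ with $c\ge0$. By (3.2), for $y$ near $x$,
$$e_\lambda\psi(y)-\psi(x)\ge c|u(y)-x|^2+\frac{|u(y)-y|^2}{2\lambda}\ge\frac12\min\Big\{c,\frac1{2\lambda}\Big\}|y-x|^2 .$$

For (iii), let $x=0$ and $\psi(0)=0$, and take $r$ with $e_\lambda\psi\ge-r|\cdot|^2$ near $0$. Test the infimum defining $e_\lambda\psi(ty)$ with $tu$, divide by $t^2$, and let $t\downarrow0$. We obtain
$$\tfrac12\langle Au,u\rangle+\frac1{2\lambda}|u-y|^2\ge-r|y|^2\quad\text{for all }u,y.$$
The left side is bounded below in $u$ for every $y$, which forces $I+\lambda A\succ0$. Its minimum equals $\frac12\langle A(I+\lambda A)^{-1}y,y\rangle$ and is attained at $(I+\lambda A)^{-1}y$. This point and $u(y)$ are both $O(|y|)$, so the minimum differs from $e_\lambda\psi(y)$ by $o(|y|^2)$. △

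We next verify the parts of [7, Theorem 6.5(ii)] that hold at every tilt.

**Proposition 3.3 (implications valid for all tilts).** *Let $\varphi$ be admissible, $0<\lambda<\lambda_\varphi$, and $0\in\partial_p\theta(x)$ for $\theta:=e_\lambda\varphi_v$. Then $x$ is a strict local minimizer of order two for $\varphi_v$ if and only if* (S1) *holds for $\theta$ at $x$. Moreover,* (S1)$\Rightarrow$(S2)$\Rightarrow$(S3) *for $\theta$ at $x$. In particular, $E_2(\varphi)\subset E_3(\varphi)$.*

**Proof.** The first assertion follows from Lemma 3.2(ii). Under (S1) there is $\beta>0$ with $\theta(x+d)-\theta(x)\ge\frac\beta2|d|^2$ for small $d$. For almost every unit $w$ we have $x+sw\in\operatorname{dom}\partial_p\theta$ for almost all $s>0$. Since $\theta$ is locally Lipschitz, such $w$ satisfy
$$\int_0^t\langle\nabla\theta(x+sw),w\rangle\,ds\ge\frac\beta2t^2\quad\text{for all small }t>0.$$
So there are arbitrarily small $s$ with $x+sw\in\operatorname{dom}\partial_p\theta$ and $\langle\nabla\theta(x+sw),w\rangle\ge\beta s$. Lemma 3.1(i) yields $(w,z)\in T_\theta(x)$ with $\langle z,w\rangle\ge\beta$. The cone is closed and $|z|\le K$, so this extends to all unit $w$. Thus (S2) holds.

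Assume (S2), and let $(z,-w)\in T_\theta(x)^\circ$ with $|w|=1$. By Lemma 3.1(ii) and (S2), there is $(-w,q)\in T_\theta(x)$ with $\langle q,-w\rangle\ge\beta$. Polarity gives $\langle z,w\rangle\ge\langle q,-w\rangle\ge\beta$. △

**Theorem 3.4 (equivalence of the conditions for almost all tilts).** *Let $\varphi$ be admissible. For almost every $v$ the following holds for all $\lambda\in(0,\lambda_\varphi)$ and all $x$ with $0\in\partial_pe_\lambda\varphi_v(x)$. The six conditions* (N1)–(N3), (S1)–(S3) *for $e_\lambda\varphi_v$ at $x$ are equivalent to each other, to local minimality of $x$ for $\varphi_v$, and to strict local minimality of order two. In particular, $E_2(\varphi)$ and $E_3(\varphi)$ are null.*

**Proof.** For a paraconcave $\theta$ put $S:=\operatorname{dom}\partial_p\theta$. Let $N(\theta)$ be the image under $\nabla\theta$ of those points of $S$ where $\theta$ either has no quadratic expansion or has one with a singular matrix. We claim that $N(\theta)$ is null.

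By Lemma 3.1(i), $S$ is the union over $m\in\mathbb N$ of the sets
$$\big\{x\in S\ \big|\ |\nabla\theta(y)-\nabla\theta(x)|\le m|y-x|\ \text{ for all }y\in S\cap B_{1/m}(x)\big\}.$$
Cutting these into pieces of diameter less than $1/m$, we cover $S$ by countably many sets on which $\nabla\theta$ is Lipschitz. Extend each restriction to a Lipschitz map of $\mathbb R^n$. At almost every point of the piece, the piece has density one, the extension is differentiable, and $\theta$ has a quadratic expansion. At such a point the derivative of the extension is the matrix of the expansion, by the proof of Lemma 3.1(iii). A Lipschitz map of $\mathbb R^n$ into itself preserves null sets, and by the area formula [9] it maps the set where its derivative is singular onto a null set. This proves the claim.

Take $v$ outside the union of the sets $N(e_\mu\varphi)$ over rational $\mu\in(0,\lambda_\varphi)$. Given $\lambda$ and $x$ as in the statement, choose a rational $\mu\in(0,\lambda)$. Then $0\in\partial_pe_\mu\varphi_v(x)$ by Lemma 3.2(i). The identity
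$$e_\mu\varphi_v(y)=e_\mu\varphi(y+\mu v)-\langle v,y\rangle-\tfrac\mu2|v|^2 \tag{3.3}$$
shows that $v\in\partial_pe_\mu\varphi(x+\mu v)$. Hence $e_\mu\varphi_v$ has a quadratic expansion at $x$ with a nonsingular matrix.

Since $e_\lambda\varphi_v=e_{\lambda-\mu}(e_\mu\varphi_v)$, Lemma 3.2(iii) gives the same property for $e_\lambda\varphi_v$. A nonsingular symmetric matrix is positive semidefinite only if it is positive definite. The equivalences now follow from Lemmas 3.1(iii) and 3.2(ii). △

**Proposition 3.5 (exceptional sets are analytic).** *For admissible $\varphi$, the sets $E_2(\varphi)$ and $E_3(\varphi)$ are analytic.*

**Proof.** The function $(\lambda,v,y)\mapsto e_\lambda\varphi_v(y)$ is continuous by (3.3) and [16, Theorem 1.25]. Requiring the proximal inequality with constant $m$ on a ball of radius $1/m$ is thus a closed condition. Therefore
$$\mathcal G:=\{(\lambda,v,y,q)\mid 0<\lambda<\lambda_\varphi,\ q\in\partial_pe_\lambda\varphi_v(y)\}$$
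is $\sigma$-compact. So is $\Xi:=\{(\lambda,v,x)\mid(\lambda,v,x,0)\in\mathcal G\}$. For $\xi\in\Xi$ denote the corresponding contingent cone by $T_\xi$.

Let $Q\subset\mathbb R^{2n}$ be compact. The cone $T_\xi$ meets $Q$ if and only if, for every $k$, there are $t\in(0,1/k)$ and $(w,z)$ within distance $1/k$ of $Q$ such that $(\lambda,v,x+tw,tz)\in\mathcal G$. For fixed $k$ this defines a projection of a $\sigma$-compact set. Hence "$T_\xi$ meets $Q$" is a Borel condition on $\xi$.

By Lemma 3.1(ii), condition (S2) holds if and only if there is $m\in\mathbb N$ such that $T_\xi$ meets
$$\{w\}\times\{z\mid |z|\le m,\ \langle z,w\rangle\ge1/m\}$$
for every $w$ in a fixed countable dense subset of the unit sphere. So (S2) is Borel.

Condition (S3) says that, for some $m$, the cone $T_\xi^\circ$ misses the open set $\{(z,-w)\mid\langle z,w\rangle<|w|^2/m\}$. This set is a countable union of compact sets $Q$. By compactness, $T_\xi^\circ$ misses $Q$ if and only if there are finitely many closed balls with rational centers and radii, each meeting $T_\xi$, such that every $q\in Q$ has $\langle q,\cdot\rangle>0$ on one of them. So (S3) is Borel as well.

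Finally, lower semicontinuity implies that for each $m$ the set
$$\big\{(v,x)\ \big|\ \varphi_v(y)\ge\varphi_v(x)+|y-x|^2/m\ \text{ for all }y\in B_{1/m}(x)\big\}$$
is closed. Since $\varphi(x)$ is finite on $\Xi$, strict local minimality of order two is a Borel condition there. Thus each $E_i(\varphi)$ is a projection of a Borel set. △

## 4 Covering Null Sets by Slopes of Plateaus

From now on $C$ denotes constants depending only on $n$. Fix $\chi\in C_c^\infty(B_1(0))$ with $0\le\chi\le1$ and $\chi=1$ on $\overline B_{1/2}(0)$.

A *plateau* of a differentiable function $g$ is a closed ball on which $g$ is affine, and the gradient there is its *slope*. A point $x$ is a *growth point* of $g$ if it is a strict local minimizer of order two for $g-\langle\nabla g(x),\cdot\rangle$. If $\tilde g\ge g$ is differentiable and $\tilde g(x)=g(x)$ at a growth point $x$ of $g$, then $x$ is also a growth point of $\tilde g$.

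The aim of this section is to cover an arbitrary null set by balls centered at slopes of disjoint plateaus. The plateaus must be arbitrarily many times larger than the covering balls, while $\kappa(g)$ stays bounded.

We use the following *gluing rule*. If functions $g_j\in C^{1,1}$, $j\ge1$, have disjoint compact supports and $\kappa(g_j)\le K$, then $\kappa(\sum g_j)\le K$. If also each support lies in a plateau of $g_0\in C^{1,1}$, then
$$\kappa\Big(g_0+\sum g_j\Big)\le\max\{\kappa(g_0),K\}.$$
For finite sums this holds because $\kappa$ is the essential supremum of the norm of the Hessian. It passes to infinite sums because a bound on $\kappa$ survives pointwise limits, and the gradients then converge too.

**Lemma 4.1 (insertion of a plateau).** *Let $g$ be $C^\infty$ on $B_\rho(x)$ with $\|\nabla^2g\|\le K$ there, and let $|\nabla g(x)-u|\le K\rho$. Then there is a nonnegative $\zeta\in C_c^\infty(B_\rho(x))$ with $\kappa(\zeta)\le CK$ such that $\overline B_{\rho/2}(x)$ is a plateau of $g+\zeta$ with slope $u$.*

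**Proof.** Take
$$\zeta(y):=\chi\big((y-x)/\rho\big)\big[g(x)+\langle u,y-x\rangle+2K\rho^2-g(y)\big].$$
On $B_\rho(x)$ the bracket lies in $[0,4K\rho^2]$, its gradient is bounded by $2K\rho$, and its Hessian is bounded by $K$. △

Thin slabs can be covered directly, by using the missing direction to separate the plateaus.

**Lemma 4.2 (covering a thin slab).** *For every $M\ge1$ there are $\varepsilon\in(0,1)$ and a nonnegative $\sigma\in C_c^\infty(B_1(0))$ with $\kappa(\sigma)\le C$ that has finitely many disjoint plateaus $\overline B_{s_i}(x_i)\subset B_1(0)$, with slopes $u_i$, such that the balls $B_{s_i/M}(u_i)$ cover*
$$\Sigma_\varepsilon:=\{u=(u',u^n)\in\mathbb R^{n-1}\times\mathbb R\mid |u|\le1,\ |u^n|\le\varepsilon\}.$$

**Proof.** Put $a:=1/(2\sqrt n)$ and $\sigma_0(x):=\chi(x)|x'|^2/(2a)$. On $[-a,a]^n$ we have $\nabla\sigma_0(x)=(x'/a,0)$. Choose an integer $q>4nM$, and set $m:=q^{n-1}$ and $\varepsilon:=1/(mq)$.

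Divide $[-a,a]^n$ into $m^n$ equal cubes. They form columns $D\times[-a,a]$ of $m$ cubes each. For each column, divide the $(n-1)$-dimensional cube $(D/a)\times\{0\}$, of side $2/m$, into $q^{n-1}=m$ equal cubes. Assign their centers bijectively to the cubes of the column. When $n=1$, this assigns $0$ to the single interval.

The value assigned to a cube differs from $\nabla\sigma_0$ at its center by at most $\sqrt n/m$. Apply Lemma 4.1 in its inscribed ball, of radius $a/m$, with this value as the slope and with $K\le C$. Adding all the corrections to $\sigma_0$ gives $\sigma$, with plateaus of radius $s:=a/(2m)$. Every point of $\Sigma_\varepsilon$ is within $\sqrt n/(mq)<s/M$ of an assigned value. △

We need Brenier's theorem [3] in the following form. If $\mu$ and $\nu$ are compactly supported probability measures on $\mathbb R^n$ and $\mu$ is absolutely continuous, then there is a proper convex function $h_0$, differentiable $\mu$-almost everywhere, whose gradient pushes $\mu$ forward to $\nu$.

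**Lemma 4.3 (convex functions degenerate over a null set).** *For every null set $N\subset B_1(0)$ there is a convex $G\in C^{1,1}$ with $\kappa(G)\le1$ and $|\nabla G(x)-x|\le1$ for all $x$, such that every $v\in N$ is the gradient of $G$ at a point that is not a growth point.*

**Proof.** Choose nonempty open sets $U_k$ with $N\subset U_k\subset B_1(0)$ and measure at most $2^{-k}$. Let $\mu$ be the probability measure with density proportional to $\sum_k\mathbf 1_{U_k}$. Then
$$\mu(B_r(v))/r^n\to\infty\quad\text{as }r\downarrow0\quad\text{for every }v\in N. \tag{4.1}$$
Apply Brenier's theorem with $\nu$ uniform on $\overline B_1(0)$. Let $h$ be the supremum of those affine minorants of $h_0$ whose slopes lie in $\overline B_1(0)$. It is finite, convex and 1-Lipschitz, and $\nabla h_0(u)\in\partial h(u)$ for $\mu$-almost all $u$.

Let $G$ be the convex conjugate of $h+\frac12|\cdot|^2$. Then $\kappa(G)\le1$, and
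$$\nabla G(x)=u\iff x-u\in\partial h(u).$$
In particular, $|\nabla G(x)-x|\le1$.

Take $v\in N$ and $x\in v+\partial h(v)$, and suppose that $x$ is a growth point. By convexity there are $c,\delta>0$ with
$$|\nabla G(y)-v|\ge c\min\{|y-x|,\delta\}\quad\text{for all }y.$$
Let $r<c\delta$. For $\mu$-almost all $u\in B_r(v)$, the point $y:=u+\nabla h_0(u)$ satisfies $\nabla G(y)=u$, and so $|y-x|<r/c$. Hence $\nabla h_0(u)\in B_{r+r/c}(x-v)$. This gives $\mu(B_r(v))\le(1+1/c)^nr^n$, contradicting (4.1). △

**Proposition 4.4 (covering an arbitrary null set).** *There is $L=L(n)$ with the following property. For every null set $N\subset B_1(0)$ and every $M\ge1$ there are a nonnegative $g\in C^{1,1}$, compactly supported in $B_1(0)$ and with $\kappa(g)\le L$, a compact set $Z\subset B_1(0)$, and at most countably many disjoint plateaus $\overline B_{s_i}(x_i)\subset B_1(0)\setminus Z$, with slopes $u_i$, such that:*

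(i) *the balls $B_{s_i/M}(u_i)$ cover $N$;*

(ii) *every point outside $Z$ has a neighborhood on which $g$ is $C^\infty$ and which meets only finitely many of these plateaus;*

(iii) *every point of $Z$ is a growth point of $g$.*

**Proof.** Take $\sigma$ and $\varepsilon$ from Lemma 4.2 with $112M$ in place of $M$, and put $\eta:=\varepsilon/3$. Take $G$ from Lemma 4.3, and define
$$Y:=\overline B_1(0)\cap\{\nabla G(x)\mid x\text{ is not a growth point of }G\}\supset N.$$

*Step 1: each $v\in Y$ gives a ball whose gradient image is thin.* Choose a point $x$ with $\nabla G(x)=v$ that is not a growth point. Then $|x|\le2$. Put $H:=G-G(x)-\langle v,\cdot-x\rangle\ge0$. There are $t\in(0,1/2)$ and a unit vector $e$ with $H(x+2te)\le\eta^4t^2$. Set
$$z:=x+te,\qquad\rho:=\eta t,$$
so that $\overline B_\rho(z)\subset B_3(0)$. Convexity gives $H(z)\le\eta^4t^2/2$. Since $H\ge0$ and $\kappa(H)\le1$, we have $|\nabla H|^2\le2H$. Hence
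$$|\nabla G(z)-v|\le\eta\rho. \tag{4.2}$$

Let $y\in\overline B_{3\rho}(z)$ and $p:=\nabla G(y)-v$. Then $|p|\le4\rho$, and by convexity
$$\langle p,z\pm te-y\rangle\le H(z\pm te)\le\eta^4t^2.$$
Thus $t|\langle p,e\rangle|\le\eta^4t^2+12\rho^2$, which gives $|\langle p,e\rangle|\le13\eta\rho$. Consequently
$$\nabla G\big(\overline B_{3\rho}(z)\big)+\overline B_{2\eta\rho}(0)\subset S_v:=\{u\mid |u-v|<7\rho,\ |\langle u-v,e\rangle|<16\eta\rho\}. \tag{4.3}$$
Fix such data $z_v,\rho_v,e_v$ for every $v\in Y$.

*Step 2: selection of disjoint balls.* As long as $Y_j:=Y\setminus\bigcup_{i<j}S_{v_i}$ is nonempty, choose $v_j\in Y_j$ with $\rho_{v_j}>\frac12\sup_{v\in Y_j}\rho_v$. Denote its data by $z_j,\rho_j,e_j,S_j$.

The balls $\overline B_{\rho_j}(z_j)$ are disjoint. Indeed, suppose that those with indices $i<j$ meet. As $\rho_j<2\rho_i$, we get $z_j\in\overline B_{3\rho_i}(z_i)$. Then (4.2) and (4.3) give $v_j\in S_i$, contrary to the choice of $v_j$. If the selection is infinite, disjointness forces $\rho_j\to0$. In either case $Y\subset\bigcup_jS_j$.

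Let $Z_0$ be the compact set of cluster points of $(z_j)$, which is empty if the selection is finite. The selected balls are locally finite outside $Z_0$. If $z\in Z_0$, then $\nabla G(z)$ is a cluster point of $(v_j)$ by (4.2). It therefore lies in $\overline B_1(0)$ and outside every open set $S_i$. In particular $\nabla G(z)\notin Y$, so *$z$ is a growth point of $G$*. By (4.3), $z$ belongs to none of the selected balls.

*Step 3: smoothing from above.* Take a locally finite partition of unity $(\pi_l)_{l\ge1}$ on $\mathbb R^n\setminus Z_0$, consisting of smooth functions with compact supports in that set. Let $G^l$ be a mollification of $G$ by an even nonnegative kernel of radius $d_l$. Then
$$0\le G^l-G\le d_l^2/2,\qquad|\nabla G^l-\nabla G|\le d_l,\qquad\kappa(G^l)\le1.$$
Put $G_1:=G+\sum_l\pi_l(G^l-G)$. The Hessian of a partial sum is almost everywhere a convex combination of $\nabla^2G$ and the $\nabla^2G^l$, plus terms containing derivatives of the $\pi_l$. Choose $d_l$ so small that the terms of the latter type with index $l$ total at most $2^{-l}$ in norm. Require also that
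$$\big|\nabla\big(\pi_l(G^l-G)\big)\big|\le2^{-l}\min\big(\{1\}\cup\{\rho_j\mid z_j\in\operatorname{supp}\pi_l\}\big),$$
where the minimum is over a finite set. Then $G_1$ is $C^\infty$ outside $Z_0$, we have $G_1\ge G$ with equality on $Z_0$, and
$$\kappa(G_1)\le2,\qquad|\nabla G_1-\nabla G|\le1,\qquad|\nabla G_1(z_j)-v_j|\le2\rho_j .$$

*Step 4: covering the slabs.* Lemma 4.1 provides $\zeta_j\ge0$, supported in $B_{\rho_j}(z_j)$, that makes $\overline B_{\rho_j/2}(z_j)$ a plateau of $G_1+\zeta_j$ with slope $v_j$. Let $O_j$ be an orthogonal matrix with last column $e_j$, and define
$$\sigma_j(y):=\tfrac72\rho_j^2\,\sigma\big(2O_j^T(y-z_j)/\rho_j\big),\qquad G_2:=G_1+\sum_j(\zeta_j+\sigma_j).$$
By the gluing rule, $\kappa(G_2)\le C$. We also have $|\nabla G_2|\le C$ on $\overline B_8(0)$. The function $G_2$ is $C^\infty$ outside $Z_0$. Since $G_2\ge G$ with equality on $Z_0$, all points of $Z_0$ are growth points of $G_2$.

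A plateau of $\sigma$ with radius $s$ and slope $u$ gives a plateau of $G_2$ with radius $s':=s\rho_j/2$ and slope $v_j+7\rho_jO_ju$. The balls around these slopes with radii
$$\frac{7\rho_js}{112M}=\frac{s'}{8M}$$
cover $v_j+7\rho_jO_j\Sigma_\varepsilon$. This set contains $S_j$ because $16\eta\le7\varepsilon$.

Finally, put $Z:=Z_0/8$ and
$$g(y):=\tfrac18\,\chi(y)\Big(G_2(8y)-\min_{\overline B_8(0)}G_2\Big).$$
The rescaling divides the radii of the plateaus by $8$ and preserves their slopes. The rescaled plateaus and $Z$ lie in $\overline B_{3/8}(0)$, near which $\chi=1$. All the assertions follow. △

For $0<r\le R$, the substitution $y\mapsto rR\,g((y-\bar x)/R)$ gives a *scaled version* of Proposition 4.4. It applies to null sets $N\subset B_r(0)$, and it places the support, the plateaus and $Z$ in $B_R(\bar x)$. Properties (i)–(iii) remain valid, and the bound on the function becomes $\kappa\le Lr/R$.

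## 5 Characterization of Exceptional Sets

We now show that Theorem 3.4 and Proposition 3.5 give the only restrictions on an exceptional set.

**Theorem 5.1 (exceptional sets are exactly the null analytic sets).** *For $n\ge1$ and $E\subset\mathbb R^n$ the following are equivalent.*

(i) *$E=E_2(\varphi)$ for some admissible $\varphi$.*

(ii) *$E=E_3(\varphi)$ for some admissible $\varphi$.*

(iii) *$E$ is null and analytic.*

(iv) *There is a nonnegative coercive $f\in C^{1,1}$ with $E_2(f)=E_3(f)=E$ and the following further property. For every $v\in E$ there is $x$ with $\nabla f(x)=v$ that is not a local minimizer of $f_v$, and at which, for every $0<\lambda<1/\kappa(f)$, the envelope $e_\lambda f_v$ satisfies* (S2) *and* (S3) *with $\beta=1/(1+\lambda)$, while*
$$(e_\lambda f_v)''_-(x;w)\le-1\quad\text{for all unit }w.$$

**Proof.** Clearly (iv) implies (i) and (ii), and each of these implies (iii) by Section 3. Assume (iii).

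The binary sequences with infinitely many ones form a space homeomorphic to $\mathbb N^{\mathbb N}$. Hence there is a closed set $\Gamma\subset\mathbb R^n\times\{0,1\}^{\mathbb N}$ such that
$$v\in E\iff(v,b)\in\Gamma\ \text{ for some }b\text{ with infinitely many ones}. \tag{5.1}$$
Indeed, for $E\neq\emptyset$ take the closure of the graph of a continuous map from that space onto $E$, and otherwise take $\Gamma=\emptyset$.

Fix a nonnegative $\gamma\in C_c^\infty(B_1(0))$ with
$$\gamma(y)=\begin{cases}1&\text{for }|y|\le1/2,\\ 1+\frac12|y|^2&\text{near the sphere }|y|=2/3,\\ 1-\frac12|y|^2&\text{near the sphere }|y|=3/4.\end{cases}$$
The inner sphere will produce (S2), and the outer one will destroy minimality.

*Step 1: a tree of plateaus.* Put $\varepsilon_k:=2^{-k}$. We construct functions $f^k$ and nodes $\alpha$ of level $k\ge1$. Each node carries a plateau $P_\alpha=\overline B_{s_\alpha}(x_\alpha)$ of $f^k$ with slope $v_\alpha$, and a binary word $b_\alpha$ of length $k-1$. Plateaus of the same level are disjoint. Define
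$$t_\alpha:=\varepsilon_ks_\alpha,\qquad R_\alpha:=\varepsilon_k^2s_\alpha,\qquad r_\alpha:=\varepsilon_k^3s_\alpha,$$
$$Q_\alpha:=\overline B_{t_\alpha}(x_\alpha),\qquad V_\alpha:=B_{r_\alpha}(v_\alpha).$$
We call $Q_\alpha$ the *core* of $\alpha$. The node is *active* if $b_\alpha$ ends in $1$ and there is $(v,b)\in\Gamma$ with $v\in V_\alpha$ and $b$ extending $b_\alpha$. Put
$$\gamma_\alpha(y):=t_\alpha^2\,\gamma\big((y-x_\alpha)/t_\alpha\big)\ \text{ if $\alpha$ is active},\qquad\gamma_\alpha:=0\ \text{ otherwise}.$$
In both cases $\gamma_\alpha$ is constant on $B_{R_\alpha}(x_\alpha)$.

To start, let $c:=1/(32\sqrt n)$. Apply Lemma 4.1 to $\frac c2|\cdot|^2$ in every ball $B_{1/2}(z)$, $z\in\mathbb Z^n$, with slope $cz$. This gives a smooth function $f^1$ and nodes of level one with $s_\alpha=1/4$. Their balls $V_\alpha$ have radius $1/32$ and cover $\mathbb R^n$.

Given a node $\alpha$ of level $k$, apply the scaled Proposition 4.4 in $B_{R_\alpha}(x_\alpha)$ with
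$$r=r_\alpha,\qquad N=(E\cap V_\alpha)-v_\alpha,\qquad M=3\varepsilon_{k+1}^{-3}.$$
We obtain a function $g_\alpha\ge0$ and a compact set $Z_\alpha$, with
$$\kappa(g_\alpha)\le L\varepsilon_k. \tag{5.2}$$
Set $f^{k+1}:=f^k+\sum(\gamma_\alpha+g_\alpha)$, summing over the nodes of level $k$.

In each plateau supplied by the proposition, of radius $s$ and slope $u$, choose two disjoint closed balls of radius $s/3$. They become children of $\alpha$, both with slope $v_\alpha+u$, and with words $b_\alpha0$ and $b_\alpha1$. Each such child $\alpha'$ has $r_{\alpha'}=s/M$. Therefore
$$\text{every }v\in E\cap V_\alpha\text{ lies in }V_{\alpha'}\text{ for a child }\alpha'\text{ with any prescribed last letter}. \tag{5.3}$$

We have $s_\alpha\le4^{-k}$ at level $k$, and $\kappa(f^k)\le C$ by the gluing rule. Thus $f^k$ converges uniformly to some $f\in C^{1,1}$, and $f\ge\frac c2|\cdot|^2$.

Let $D_\alpha$ be the sum of all terms attached to $\alpha$ and its descendants. Then
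$$D_\alpha=\gamma_\alpha+g_\alpha+\sum_{\alpha'\text{ child of }\alpha}D_{\alpha'},\qquad f=\ell_\alpha+D_\alpha\ \text{ on }P_\alpha, \tag{5.4}$$
where $\ell_\alpha$ is affine with slope $v_\alpha$. The function $D_\alpha$ is nonnegative, is supported in $Q_\alpha$, and has $\kappa(D_\alpha)\le C$. The difference $D_\alpha-\gamma_\alpha$ is supported in $\overline B_{R_\alpha}(x_\alpha)$. Hence
$$|\nabla D_\alpha|\le Ct_\alpha,\qquad|\nabla(D_\alpha-\gamma_\alpha)|\le CR_\alpha,\qquad|D_\alpha-\gamma_\alpha|\le CR_\alpha^2. \tag{5.5}$$

The nodes whose cores contain a given point $x$ form a chain $\alpha_1,\alpha_2,\ldots$, each a child of the preceding one. The chain may be empty, finite or infinite. We examine the possibilities in turn.

*Step 2: if the chain is empty or finite, then $f$ is smooth near $x$ or $x$ is a growth point.* If the chain is empty, then $f=f^1$ near $x$. Otherwise let $\alpha$ be its last node, so that (5.4) holds near $x$.

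If $x\notin Z_\alpha$, Proposition 4.4(ii) shows that near $x$ the function $g_\alpha$ is smooth and all the $D_{\alpha'}$ vanish. If $x\in Z_\alpha$, then $x$ is a growth point of $g_\alpha$ and $\gamma_\alpha$ is constant near $x$. The remaining terms $D_{\alpha'}$ are nonnegative and vanish at $x$, so $x$ is a growth point of $f$.

*Step 3: if the chain is infinite but has only finitely many active nodes, then $f$ has a quadratic expansion at $x$.* For $y\ne x$ near $x$, let $k$ be the largest index with $y\in P_{\alpha_k}$. Since $x$ is interior to every plateau of its chain, $k\to\infty$ as $y\to x$. We may thus assume $\gamma_{\alpha_k}=0$.

Suppose that one of $x,y$ lies in the core of a child $\alpha'$ of $\alpha_k$. By the choice of $k$, the other lies outside $P_{\alpha'}$. Then $|y-x|\ge s_{\alpha'}/2$, and (5.5) gives
$$|\nabla D_{\alpha'}|\le C\varepsilon_{k+1}|y-x|.$$
There are at most two such children, and the gradients of all other $D_{\alpha'}$ vanish at both points. Using (5.2) and (5.4), we get
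$$|\nabla f(y)-\nabla f(x)|\le C\varepsilon_k|y-x|=o(|y-x|).$$
So $f$ has a quadratic expansion at $x$ with zero matrix.

*Step 4: if the chain has infinitely many active nodes, then $v:=\nabla f(x)$ belongs to $E$, and $x$ has the properties listed in* (iv). Write $x_k,v_k,t_k,R_k,\ell_k$ for the data of $\alpha_k$. Since $x\in P_{\alpha_{k+1}}\subset B_{R_k}(x_k)$, estimates (5.5) give
$$|x-x_k|+|v-v_k|\le CR_k=o(t_k). \tag{5.6}$$
The words along the chain determine a sequence $b$ with infinitely many ones. By (5.6) and the definition of active nodes, $(v,b)$ is a limit of points of $\Gamma$. Thus $v\in E$ by (5.1).

Fix a unit vector $w$, and let $k\to\infty$ through the active indices. At $y_k:=x_k+\frac23t_kw$ we have $\nabla f(y_k)=v_k+\frac23t_kw$. By (5.6),
$$\frac{(y_k-x,\ \nabla f_v(y_k))}{2t_k/3}\to(w,w).$$
Hence $T_{f_v}(x)$ contains the graph of the identity. For $\lambda<1/\kappa(f)$, formula (2.1) shows that $T_{e_\lambda f_v}(x)$ contains the graph of $(1+\lambda)^{-1}I$. This gives (S2) with $\beta=1/(1+\lambda)$. It also gives (S3), since every $(z,-w)$ in the polar cone must satisfy $z=w/(1+\lambda)$.

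At $y_k':=x_k+\frac34t_kw$ we have
$$f(y_k')=\ell_k(y_k')+t_k^2-\tfrac12\big(\tfrac34t_k\big)^2,$$
whereas $f(x)=\ell_k(x)+t_k^2+O(R_k^2)$ by (5.5). Together with (5.6), this yields
$$f_v(y_k')-f_v(x)=-\tfrac12\big(\tfrac34t_k\big)^2+o(t_k^2),\qquad y_k'-x=\tfrac34t_kw+o(t_k).$$
Thus $(f_v)''_-(x;w)\le-1$, and $x$ is not a local minimizer. The same bound holds for $e_\lambda f_v$, which lies below $f_v$ and agrees with it at $x$.

*Step 5: identification of the exceptional sets.* Let $v\in E$, and take $b$ from (5.1). By (5.3) there is an infinite chain whose words are the initial segments of $b$ and whose balls $V_{\alpha_k}$ all contain $v$. Infinitely many of its nodes are active. Its cores shrink to a point $x$, and $\nabla f(x)=\lim v_{\alpha_k}=v$ by (5.6). Step 4 shows that $v\in E_2(f)$.

Now let $v\notin E$. Suppose that $0\in\partial_pe_\lambda f_v(x)$ and that (S3) holds there, for some $\lambda>0$. Lemma 3.2(i) gives $\nabla f(x)=v$, so $x$ is not of the type treated in Step 4. By Steps 2 and 3, either $x$ is a growth point of $f$ or $f$ has a quadratic expansion at $x$. In the latter case $e_\lambda f_v$ has one by Lemma 3.2(iii), and its matrix is positive definite by Lemma 3.1(iii). Then $x$ is again a growth point, by Lemma 3.2(ii). Thus $v\notin E_3(f)$.

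We have proved $E\subset E_2(f)\subset E_3(f)\subset E$. △

**Corollary 5.2 (limits of generic sufficiency).** *The following assertions hold in every dimension, for $i=2$ and for $i=3$.*

(i) *There is $f\in C^{1,1}$ for which $E_i(f)$ is a dense $G_\delta$ set of Hausdorff dimension $n$ in every ball.*

(ii) *There is $f\in C^{1,1}$ for which $E_i(f)$ is not Borel.*

(iii) *A Borel probability measure on the tilts makes $E_i(f)$ negligible for all $f\in C^{1,1}$ if and only if it is absolutely continuous. In that case it does so for all admissible functions.*

**Proof.** For (i), take a null set of dimension $n$ in every ball, enlarge it to a null $G_\delta$ set, and apply Theorem 5.1. For (ii), use a non-Borel analytic subset of a null Cantor set [11]. For (iii), a measure that is not absolutely continuous charges some null Borel set, and Theorem 5.1 applies to that set. The converse follows from Theorem 3.4. △

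**Remark 5.3 (discussion of the construction).**

(i) At the points of Step 4, the function $f_v$ itself satisfies the hypotheses of [7, Theorem 6.3]. Indeed, its second-order difference quotients are locally equi-Lipschitz and become concave after subtracting $\kappa(f)|\cdot|^2$, and concavity passes to their lower limit. Conditions (S2) and (S3) hold for $f_v$ while (N1) fails. Hence the equivalences stated there, for both the necessary and the sufficient conditions, fail at every tilt in $E$.

(ii) At the same points, (S2) is witnessed in every direction. Condition (S3) holds vacuously: the outer sphere puts the graph of $-I$ into $T_{f_v}(x)$ as well, so the polar cone is trivial. Example 2.3 shows that requiring a nontrivial polar cone does not restore sufficiency.

(iii) For nonempty $E$ the function $f$ is nonconvex. We do not determine which exceptional sets arise from convex functions.

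## 6 Second-Order Conditions without Convolution Smoothing

The necessary conditions of the first and third kinds are transferred in [7, Theorem 6.7] from the envelope to the original function. One may ask whether the almost everywhere sufficiency in Theorem 3.4 transfers as well. It does for paraconcave functions, and so for $C^{1,1}$ functions, by Lemma 3.1(iii) and the claim about $N(\theta)$ in the proof of Theorem 3.4. The next result shows that Lipschitz continuity of the gradient cannot be replaced here by a weaker modulus of continuity.

**Theorem 6.1 (failure for almost all tilts without smoothing).** *Let $\omega\colon[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a bounded $g\in C^1(\mathbb R^n)$ with $|\nabla g(x)-\nabla g(y)|\le\omega(|x-y|)$ for all $x,y$, such that $f:=g-\frac12|\cdot|^2$ has the following property. For almost every $v$ there is a strict local maximizer $x$ of $f_v$ with*
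$$0\in\partial_pf_v(x)\quad\text{and}\quad T_{f_v}(x)=\mathbb R^n\times\mathbb R^n.$$
*In particular,* (S2) *and (vacuously)* (S3) *hold for $f_v$ at $x$ with every $\beta>0$.*

**Proof.** Put $\pi(y):=\chi(y)|y|^2$, so that $\nabla\pi$ maps $\overline B_{1/2}(0)$ onto $\overline B_1(0)$. For parameters $\eta_k\in(0,2^{-k}]$ and $\delta_k\in(0,1]$, set
$$a_k:=k^2\delta_k,\qquad\rho_k:=\eta_k^3\delta_k,\qquad g_k(y):=a_k\rho_k\sum_{z\in\delta_k\mathbb Z^n}\pi\big((y-z)/\rho_k\big).$$
Let $f^j:=-\frac12|\cdot|^2+\sum_{k\le j}g_k$, and let $U_k$ be the open $\eta_k\delta_k$-neighborhood of $\delta_k\mathbb Z^n$. We have $|\nabla g_k|\le Ca_k$. By concavity and monotonicity of $\omega$,
$$|\nabla g_k(x)-\nabla g_k(y)|\le Ca_k\min\Big\{1,\frac{|x-y|}{\rho_k}\Big\}\le\frac{Ca_k}{\omega(\rho_k)}\,\omega(|x-y|). \tag{6.1}$$

Choose the parameters inductively. The measure of $U_k\cap B_k(0)$ tends to zero with $\eta_k$, uniformly in $\delta_k\le1$, and each $\nabla f^j$ is Lipschitz. So we can fix $\eta_k$ such that, whatever $\delta_k$ is,
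$$\operatorname{meas}\nabla f^j\big(U_k\cap B_k(0)\big)\le2^{-k}\quad\text{for all }j<k. \tag{6.2}$$
Then take $\delta_k$ so small that the last coefficient in (6.1) is at most $2^{-k}$, and that
$$a_k\le2^{-k},\qquad a_k\le2^{-k}\eta_i\delta_i\quad\text{for all }i<k. \tag{6.3}$$
This is possible because $a_k/\omega(\rho_k)=k^2\eta_k^{-3}\rho_k/\omega(\rho_k)\to0$ as $\delta_k\downarrow0$. The function $g:=\sum_kg_k$ is bounded and $C^1$, and its gradient has modulus $\omega$.

By Sard's theorem, almost every $v$ is a regular value of all the smooth maps $\nabla f^j$. By (6.2) and the Borel–Cantelli lemma, almost every $v$ also lies outside $\bigcup_{k>j}\nabla f^j(U_k\cap B_k(0))$ for all large $j$. Fix a tilt $v$ with both properties and a large $j$, and let $x$ be a global maximizer of $f^j-\langle v,\cdot\rangle$. Then
$$A:=\nabla^2f^j(x)\prec0,\qquad |x|\le|v|+C<j.$$
Hence $x\notin U_k$ for all $k>j$.

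For such $k$ the function $g_k$ vanishes on $B_{\eta_k\delta_k/2}(x)$. Since $g_k\le Ca_k\rho_k$, it follows that
$$0\le g_k(y)\le Ck^2\eta_k|y-x|^2\quad\text{for all }y.$$
The coefficients are summable and each term vanishes near $x$, so $f(y)-f^j(y)=o(|y-x|^2)$. Thus $f_v$ has a quadratic expansion at $x$ with zero gradient and matrix $A$. In particular, $x$ is a strict local maximizer and $0\in\partial_pf_v(x)$.

Finally, fix $(w,z)$ and put $t_k:=kδ_k=a_k/k$. For large $k$, the bump of $g_k$ centered at a lattice point nearest to $x+t_kw$ contains a point $y_k$ with $\nabla g_k(y_k)=t_k(z-Aw)$. We have
$$y_k-x=t_kw+O(\delta_k).$$
For large $k$ this has norm at most $a_k$. So by (6.3) the functions $g_i$ with $j<i<k$ vanish near $y_k$, while $\sum_{i>k}|\nabla g_i|\le C\delta_k$. Therefore
$$\nabla f_v(y_k)=A(y_k-x)+t_k(z-Aw)+o(t_k)=t_kz+o(t_k).$$
For a $C^1$ function, the graph of the proximal subdifferential is dense in the graph of the gradient [16, Corollary 8.47]. The two graphs thus have the same contingent cone, and $(w,z)\in T_{f_v}(x)$. △

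The function in Theorem 6.1 is admissible, so Theorem 3.4 applies to it. For this one function, the sufficient conditions of the second and third kinds are wrong at almost every tilt before smoothing and correct at almost every tilt after it.

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, in: Proc. International Congress of Mathematicians, Vol. III, 2010, 1379–1394.

[2] A. Auslender, Stability in mathematical programming with nondifferentiable data, SIAM J. Control Optim. 22 (1984), 239–254.

[3] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, Comm. Pure Appl. Math. 44 (1991), 375–417.

[4] N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Second order optimality conditions for strong local minimizers via subgradient graphical derivative, arXiv:1903.05746.

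[5] G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016), 1017–1039.

[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[7] A. C. Eberhard and B. S. Mordukhovich, First-order and second-order optimality conditions for nonsmooth constrained problems via convolution smoothing, Department of Mathematics Research Report, 2010 Series, No. 3, Wayne State University.

[8] A. C. Eberhard and R. Wenczel, Some sufficient optimality conditions in nonsmooth analysis, SIAM J. Optim. 20 (2009), 251–296.

[9] L. C. Evans and R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[10] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979), 593–594.

[11] A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

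[12] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, arXiv:2312.16277.

[13] G. Poprougénko, Sur l'analyticité des ensembles (A), Fund. Math. 18 (1932), 77–84.

[14] D. Preiss and G. Speight, Differentiability of Lipschitz functions in Lebesgue null sets, Invent. Math. 199 (2015), 517–559.

[15] R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985), 167–184.

[16] R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[17] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425–430.

[18] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514–517.
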